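# A Short Proof of Asymptotic Normality for Composite Quantile Regression with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Tang, Zhao & Zhu (2018) estimate the slope of a linear model with missing responses by minimizing an inverse probability weighted composite check loss, augmented with imputed quantiles. This loss need not be convex, and it depends on a whole family of fitted regression quantiles. We give a short proof of their main theorem, the asymptotic normality of the estimator as the sample size and the number of imputations grow. The proof uses only pointwise consistency of the fitted quantiles. It assumes a correct logistic propensity score, nondegenerate covariates with a finite inverse probability weighted second moment, and an error distribution function with positive derivative at the target quantiles. It also takes the covariates to be centred, the composite weights to be positive, and the imputation levels to be drawn from (0, 1) or another suitably balanced interval. None of these last three requirements can simply be dropped, and we determine what happens when each fails.

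**Keywords:** composite quantile regression; convexity; imputation; inverse probability weighting; missing at random

## 1 Introduction

Regression with missing responses is commonly handled by imputation, by inverse probability weighting, or by the augmented weighting of Robins et al. (1994), which combines the two. Fitted conditional quantiles supply imputations without a likelihood. Large-sample theory for estimators built on them appears in Wei et al. (2012), Wang & Feng (2012) and Chen & Yu (2014). Tang et al. (2018) joined quantile imputation and augmented weighting to the composite quantile regression of Zou & Yuan (2008). Their Theorem 1 gives the normal limit of the resulting estimator.

With complete data, such limits have short proofs because the check loss is convex (Pollard, 1991; Hjort & Pollard, 1993; Knight, 1998). Augmentation obstructs this argument in two ways. First, the imputed losses of the respondents have negative weights, so convexity is lost. Takeishi et al. (2026) meet the same problem in prediction-powered quantile regression and work with a smoothed score. Second, the imputations are fitted on the same sample, at a growing number of levels, some of them extreme.

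This note removes both obstacles with one observation: *the gradient of the augmentation term is, up to a negligible error, an average of weighted sums over half-spaces of the covariate space.* A textbook inequality bounds all these sums at once. The augmentation is therefore Lipschitz however poor the imputations are, and the convex part of the loss confines the minimizer. Moreover, the true quantile hyperplanes are parallel. Near the true parameter, most of the half-spaces thus either contain a large ball or miss it, and the gradient collapses to a constant.

As a result, we need no rate, uniform convergence or Bahadur representation for the fitted quantiles. We also need no preliminary consistency proof for the estimator, no compact parameter space, no bound on the covariates and no lower bound on the propensity score.

Tang et al. place their proof and their assumptions A1–A6 in a supplement that was not available to us, and we know of no other proof. We therefore cannot compare proofs or assumptions line by line. Instead we assume little more than is needed to define their limiting covariance, and show that each further requirement is needed for their statement.

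Section 2 defines the estimator and states the results. Section 3 concludes, and the Appendix contains all proofs.

## 2 Methodology

### 2.1 Preliminaries

The setting is that of Tang et al. (2018). Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(x,y,\delta)$, where $x\in\mathbb R^d$ and
$$y=x^T\beta^*+\varepsilon .$$
The error $\varepsilon$ is independent of $x$. It has distribution function $F$, density $f$ and quantiles $b_s^*=\inf\{b:F(b)\ge s\}$. The response is observed when $\delta=1$, and with $z=(1,x^T)^T$,
$$\Pr(\delta=1\mid x,y)=p(x)=\{1+\exp(-z^T\gamma^*)\}^{-1}.$$
Hence $\varepsilon$ is independent of $(x,\delta)$. Let $\hat\gamma$ be the logistic maximum likelihood estimator and $\hat p$ the fitted score. Write
$$p_i=p(x_i),\qquad w_i=\delta_i/p_i,\qquad \hat w_i=\delta_i/\hat p(x_i),\qquad a_i=1-\hat w_i .$$

### 2.2 Augmented check functions

Let $\rho_\tau(e)=e\{\tau-\mathbf 1(e<0)\}$. The conditional $s$-quantile of $y$ is $z^T\theta^*(s)$, where $\theta^*(s)=(b_s^*,\beta^{*T})^T$. Its coefficients are estimated by
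$$\hat\theta(s)\in\arg\min_\theta\sum_i\delta_i\rho_s(y_i-z_i^T\theta).$$
All minimizers are chosen measurably, and $\hat\theta(s)$ jointly so in $s$ and the data.

Let $G$ denote the uniform distribution on $(\tau_L,\tau_U)$, where $0\le\tau_L<\tau_U\le1$, and also its distribution function. The imputations are $\tilde Y_{i\nu}=z_i^T\hat\theta(U_{i\nu})$ for $\nu=1,\dots,m$, with levels $U_{i\nu}\sim G$ drawn independently of the data. The description in Tang et al. admits two schemes, and we cover both:

- *shared levels:* $U_{i\nu}=U_\nu$, with $U_1,\dots,U_m$ independent;
- *separate levels:* all $nm$ levels are independent.

Put
$$\mathcal S_{nm}(\beta,b;\tau)=\sum_{i=1}^n\Big\{\hat w_i\rho_\tau(y_i-x_i^T\beta-b)+\frac{a_i}{m}\sum_{\nu=1}^m\rho_\tau(\tilde Y_{i\nu}-x_i^T\beta-b)\Big\}.$$
Fix $0<\tau_1<\dots<\tau_K<1$ and weights $\omega_1,\dots,\omega_K$. The estimator $\hat\beta^{\rm PCQR}$ is the $\beta$-component of any global minimizer over $\mathbb R^{K+d}$ of
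$$\mathcal S_{n\omega}(\beta,b_1,\dots,b_K)=\sum_{k=1}^K\omega_k\,\mathcal S_{nm}(\beta,b_k;\tau_k).$$

### 2.3 Asymptotic properties

Write $f_k=f(b^*_{\tau_k})$ and $\mathscr W(\tau,\tau')=\min(\tau,\tau')-\tau\tau'$, and define
$$D=E\{xx^T/p(x)\},\qquad \mathbb D_1=\sum_k\omega_kf_k\,E(xx^T),\qquad \mathbb V_1=D\sum_{k,l}\omega_k\omega_l\mathscr W(\tau_k,\tau_l).$$
We use the following conditions.

- **C1.** For each $k$, $F'(b^*_{\tau_k})=f_k>0$.
- **C2.** $D$ is finite, $\operatorname{Var}(x)$ is positive definite, and $E(x)=0$.
- **C3.** Every $\omega_k$ is positive. (Levels with zero weight are discarded.)
- **C4.** $\kappa:=\sum_k\omega_k\{G(\tau_k)-\tau_k\}=0$.

Condition C1 holds if $f$ is continuous and positive at the $K$ quantiles. Condition C4 is automatic for $(\tau_L,\tau_U)=(0,1)$, the choice made in the algorithm and simulations of Tang et al. It also holds whenever the interval, the levels and the weights are symmetric about $1/2$.

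**THEOREM 1** (Tang et al., 2018, Theorem 1). *Assume C1–C4, and let $n\to\infty$ and $m\to\infty$ at any relative rate. Under either scheme, $\mathcal S_{n\omega}$ attains its minimum with probability tending to one, and*
$$\sqrt n(\hat\beta^{\rm PCQR}-\beta^*)\xrightarrow{\mathscr L}\mathcal N\big(0,\ \mathbb D_1^{-1}\mathbb V_1\mathbb D_1^{-1}\big).$$

The proof also yields Theorem 2 of Tang et al. That result concerns $\hat\beta^{\rm PQAE}=\sum_k\varpi_k\hat\beta_{\tau_k}$, where $\sum_k\varpi_k=1$ and $\hat\beta_{\tau_k}$ is the slope obtained by minimizing $\mathcal S_{nm}(\cdot,\cdot;\tau_k)$.

**COROLLARY 1.** *Assume C1, C2 and $\sum_k\varpi_k\{G(\tau_k)-\tau_k\}/f_k=0$; the last holds for $(\tau_L,\tau_U)=(0,1)$. As $n,m\to\infty$, $\sqrt n(\hat\beta^{\rm PQAE}-\beta^*)$ has a centred normal limit with covariance*
$$E(xx^T)^{-1}D\,E(xx^T)^{-1}\sum_{k,l}\frac{\varpi_k\varpi_l\mathscr W(\tau_k,\tau_l)}{f_kf_l}.$$

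The main text of Tang et al. does not state C3, C4 or the centring of $x$. The next result covers the cases that these exclude.

**PROPOSITION 1.** *In each part, retain the other hypotheses of Theorem 1.*

*(a) If some $\omega_k<0$, then $\mathcal S_{n\omega}$ is unbounded below, so the estimator does not exist.*

*(b) If $E(x)\ne0$, the theorem holds with $x-E(x)$ in place of $x$ in the products $xx^T$ that define $D$ and $\mathbb D_1$.*

*(c) For arbitrary $\kappa$, the theorem holds with $\mathbb V_1+\kappa^2\Gamma$ in place of $\mathbb V_1$. Here, with $p=p(x)$,*
$$\Gamma=E\{p(1-p)\phi(x)\phi(x)^T\},\qquad \phi(x)=x/p-E\{(1-p)xz^T\}I^{-1}z,\qquad I=E\{p(1-p)zz^T\}.$$

Both changes to the covariance are real. For constant $p$, part (b) replaces $E(xx^T)^{-1}$ by $\operatorname{Var}(x)^{-1}$. In part (c), $\Gamma=0$ forces $x/p(x)$ to be almost surely affine in $x$. This fails, for example, when $x$ is uniform on $(-1,1)$ and $p$ is not constant. The published covariance therefore cannot hold for every fixed interval $(\tau_L,\tau_U)$ without a condition such as C4.

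## 3 Conclusions

Under C1–C3, the rescaled loss is a convex function plus a Lipschitz function that vanishes locally as $n,m\to\infty$. The usual convexity argument then applies almost unchanged. The local step relies on parallel quantile hyperplanes, and so on the independence of errors and covariates in the model. We have not treated fixed $m$ or the penalized estimators of Tang et al.

## Appendix: Proofs

Throughout, $|\cdot|$ is the Euclidean norm, $m=m_n\to\infty$, and C1 and C2 are in force.

### A.1 Standard tools

Integrating the derivative of $\rho_\tau$ gives a form of Knight's (1998) identity:
$$\rho_\tau(e-\zeta)-\rho_\tau(e)=\zeta\int_0^1\{\mathbf 1(e<\lambda\zeta)-\tau\}\,d\lambda. \tag{A.1}$$
Beyond elementary limit theory, we quote two facts.

**F1** (Hjort & Pollard, 1993, Lemmas 1 and 2). If convex random functions on a Euclidean space converge pointwise in probability to a finite nonrandom function, they converge uniformly on compact sets in probability. If the limit has a unique minimizer, their minimizers converge to it in probability.

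**F2** (Pollard, 1990, Sections 4 and 7). If $(\xi_j,X_j)$ are finitely many independent pairs of random vectors with $E|\xi_j|^2<\infty$, then
$$E\sup_H\Big|\sum_j\big[\xi_j\mathbf 1(X_j\in H)-E\{\xi_j\mathbf 1(X_j\in H)\}\big]\Big|\le c\Big(\sum_jE|\xi_j|^2\Big)^{1/2}.$$
Here $c$ depends only on the dimensions, and $H$ ranges over open and closed half-spaces, including the empty set and the whole space. This is the usual maximal inequality for a Vapnik–Chervonenkis class.

### A.2 Lemmas

The first lemma adds a Lipschitz perturbation to the Basic Corollary of Hjort & Pollard (1993).

**LEMMA 1.** *Let $A_n$ and $R_n$ be random functions on a Euclidean space that vanish at $0$. Let $A_n$ be convex, and let $R_n$ have Lipschitz constant $L_n=O_p(1)$. Suppose that for each $u$,*
$$A_n(u)=Z_n^Tu+\tfrac12u^TJu+o_p(1),\qquad R_n(u)=o_p(1),$$
*where $Z_n=O_p(1)$ and $J$ is positive definite. Then $A_n+R_n$ attains its minimum with probability tending to one, and any minimizer satisfies $\hat u=-J^{-1}Z_n+o_p(1)$.*

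*Proof.* Both $o_p(1)$ terms are uniform on balls: the first by F1 applied to $A_n(u)-Z_n^Tu$, the second by the Lipschitz bound. Put $\tilde u=-J^{-1}Z_n$. Given $\eta>0$, we can therefore choose $M$ such that, with probability at least $1-\eta$ for large $n$, we have $|\tilde u|\le M$ and $A_n(u)>L_nM$ on the sphere $|u|=M$.

On this event, convexity gives $A_n(u)>L_n|u|\ge-R_n(u)$ for all $|u|\ge M$. So $A_n+R_n$ attains its minimum, and does so only inside the ball. Comparing its values at $\hat u$ and $\tilde u$ gives $(\hat u-\tilde u)^TJ(\hat u-\tilde u)\le o_p(1)$. ∎

**The estimated weights.** Since $D$ is finite and $1/p$ is bounded on $\{|x|\le1\}$, we have $E(w_i^2|z_i|^2)=E\{|z|^2/p(x)\}<\infty$. Hence
$$\max_i\,(1+w_i)|z_i|=o_p(\sqrt n). \tag{A.2}$$
The negative logistic log-likelihood is convex. By Taylor's formula and (A.2), its increment from $\gamma^*$ to $\gamma^*+u/\sqrt n$ satisfies Lemma 1 with $R_n=0$ and $J=I=E\{p(1-p)zz^T\}$. This gives the familiar expansion
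$$\sqrt n(\hat\gamma-\gamma^*)=I^{-1}n^{-1/2}\sum_iz_i(\delta_i-p_i)+o_p(1). \tag{A.3}$$
Thus $\max_i|z_i^T(\hat\gamma-\gamma^*)|=o_p(1)$, and for some $c_n=O_p(1)$ and all $i$,
$$\hat w_i-w_i=w_i(1-p_i)\{e^{-z_i^T(\hat\gamma-\gamma^*)}-1\},\qquad |\hat w_i-w_i|\le c_nn^{-1/2}w_i|z_i|. \tag{A.4}$$
In particular, $\hat w_i=w_i\{1+o_p(1)\}$ uniformly in $i$.

**The decomposition.** Fix $k$ and write $\tau=\tau_k$. For $h\in\mathbb R^{d+1}$ put
$$\theta_h=\theta^*(\tau)+h/\sqrt n,\qquad \zeta_i=z_i^Th/\sqrt n,\qquad e_i=\varepsilon_i-b_\tau^*,\qquad \psi_{ik}=\mathbf 1(e_i<0)-\tau .$$
As $(b,\beta)$ moves from $\theta^*(\tau)$ to $\theta_h$, identity (A.1) shows that $\mathcal S_{nm}$ changes by $A_{nk}(h)+R_{nk}(h)$, where
$$A_{nk}(h)=\sum_i\hat w_i\{\rho_\tau(e_i-\zeta_i)-\rho_\tau(e_i)\}+\{G(\tau)-\tau\}\sum_ia_i\zeta_i,$$
$$R_{nk}(h)=\int_0^1h^Tg_n(\theta_{\lambda h})\,d\lambda,\qquad g_n(\theta)=\frac1{m\sqrt n}\sum_{i,\nu}a_iz_i\{\mathbf 1(\tilde Y_{i\nu}<z_i^T\theta)-G(\tau)\}.$$
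The function $A_{nk}$ is convex, because $\hat w_i\ge0$. Its expansion is the classical calculation of Knight (1998) and Zou & Yuan (2008), with weights.

**LEMMA 2.** *For each $h$,*
$$A_{nk}(h)=h^Tn^{-1/2}\sum_iz_i\big[w_i\psi_{ik}+\{G(\tau_k)-\tau_k\}a_i\big]+\tfrac12f_k\,h^TE(zz^T)h+o_p(1).$$

*Proof.* By (A.1), $\rho_\tau(e_i-\zeta_i)-\rho_\tau(e_i)=\zeta_i\psi_{ik}+q_i$, where
$$q_i=\zeta_i\int_0^1\{\mathbf 1(e_i<\lambda\zeta_i)-\mathbf 1(e_i<0)\}\,d\lambda\in[0,|\zeta_i|].$$
Condition on all the $(x_i,\delta_i)$. This fixes $\hat w_i$ and $\zeta_i$ and leaves the errors independent with law $F$. By C1 and (A.2), $q_i$ has conditional mean $\zeta_i^2\{f_k/2+o_p(1)\}$, uniformly in $i$. So $\sum_i\hat w_iq_i$ has conditional mean $\frac12f_kh^TE(zz^T)h+o_p(1)$. Its conditional variance is at most this mean times $\max_i\hat w_i|\zeta_i|$, and is therefore $o_p(1)$.

Finally, $\sum_i(\hat w_i-w_i)\zeta_i\psi_{ik}$ has conditional mean zero and conditional variance at most $o_p(1)\sum_iw_i^2\zeta_i^2=o_p(1)$. Chebyshev's inequality completes the proof. ∎

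The next lemma is the only place where the imputations are analysed. Controlling an estimated function by a bound that is uniform over a class is a standard device (van der Vaart, 1998, Section 19.4). Here the class of half-spaces suffices.

**LEMMA 3.** *$R_{nk}$ has Lipschitz constant $O_p(1)$ on $\mathbb R^{d+1}$, and $R_{nk}(h)=o_p(1)$ for each $h$. Also, $n^{-1/2}\sum_ia_iz_i=O_p(1)$.*

*Proof.* **Step 1: sums over half-spaces.** For $S\subset\mathbb R^d$ and $r\ge0$, put
$$T_n(S)=n^{-1/2}\sum_ia_iz_i\mathbf 1(x_i\in S),\qquad \Delta_n(r)=\sup_H\big|T_n(H\cap\{|x|\ge r\})\big|.$$
Writing $a_i=(1-w_i)+(w_i-\hat w_i)$ and using (A.4),
$$\Delta_n(r)\le\sup_H\Big|n^{-1/2}\sum_i(1-w_i)z_i\mathbf 1(|x_i|\ge r)\mathbf 1(x_i\in H)\Big|+c_n\cdot\frac1n\sum_iw_i|z_i|^2\mathbf 1(|x_i|\ge r).$$
Let $\sigma_r^2=E\{|z|^2\mathbf 1(|x|\ge r)/p(x)\}$, which is finite and tends to zero as $r\to\infty$. Given $x_i$, the variable $1-w_i$ has mean zero and variance at most $1/p_i$. By F2, the supremum has mean at most $c\sigma_r$. The average multiplying $c_n$ has mean at most $\sigma_r^2$. Therefore
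$$\Delta_n(0)=O_p(1),\qquad \lim_{r\to\infty}\limsup_n\Pr\{\Delta_n(r)>\eta\}=0\quad\text{for every }\eta>0. \tag{A.5}$$
Taking $H=\mathbb R^d$ proves the last assertion of the lemma.

**Step 2: the Lipschitz bound.** Consider the half-spaces $H(s,\theta)=\{x:z^T\hat\theta(s)<z^T\theta\}$. Let $\mu$ be the empirical law of $U_1,\dots,U_m$ for shared levels, and let $\mu=G$ for separate levels. Then, uniformly in $\theta\in\mathbb R^{d+1}$,
$$g_n(\theta)=\int T_n\{H(s,\theta)\}\,\mu(ds)-G(\tau)T_n(\mathbb R^d)+o_p(1). \tag{A.6}$$
For shared levels this is an identity with no remainder. For separate levels, apply F2 conditionally on the data, with $X_{i\nu}=(x_i,\tilde Y_{i\nu})$ and $\xi_{i\nu}=a_iz_i/(m\sqrt n)$. The supremum of the remainder then has conditional mean at most $c\{\sum_ia_i^2|z_i|^2/(nm)\}^{1/2}=O_p(m^{-1/2})$.

It follows that $\sup_\theta|g_n(\theta)|\le2\Delta_n(0)+o_p(1)=O_p(1)$. Applying (A.1) along the segment between any two values of $h$ shows that this supremum is a Lipschitz constant for $R_{nk}$.

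**Step 3: pointwise consistency of $\hat\theta(s)$.** Fix $s\in(0,1)$. Centre the convex criterion defining $\hat\theta(s)$ at $\theta^*(s)$ and divide it by $n$. By (A.1) and the law of large numbers, it converges at each $\theta$ to
$$E\Big[p(x)\int_0^{z^T\{\theta-\theta^*(s)\}}\{F(b_s^*+t)-s\}\,dt\Big].$$
Exclude the countably many $s$ such that $F=s$ on a nondegenerate interval. The integrand then has the sign of $t$, so the limit is positive unless $\theta=\theta^*(s)$. By F1, $\hat\theta(s)\to\theta^*(s)$ in probability.

**Step 4: the local limit.** Fix $h$ and $r$, and define the set of bad levels
$$B_n=\Big\{s:(1+r)\big(|\hat\theta(s)-\theta^*(s)|+|h|/\sqrt n\big)\ge|b_s^*-b_\tau^*|\Big\}.$$
As $F$ is continuous, $b_s^*$ is strictly increasing in $s$. Step 3 thus gives $\Pr(s\in B_n)\to0$ for almost every $s$. Since $\mu$ is independent of the data and has mean $G$, bounded convergence gives
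$$E\mu(B_n)=\int\Pr(s\in B_n)\,G(ds)\to0 .$$

Let $0\le\lambda\le1$ and $H=H(s,\theta_{\lambda h})$. The difference $T_n(H)-\mathbf 1(s<\tau)T_n(\mathbb R^d)$ equals $-T_n(H^c)$ if $s<\tau$, and $T_n(H)$ otherwise. Its norm is always at most $\Delta_n(0)$.

Now suppose $s\notin B_n$. Because $z^T\{\theta^*(s)-\theta^*(\tau)\}=b_s^*-b_\tau^*$ for every $x$, the function $z^T\{\hat\theta(s)-\theta_{\lambda h}\}$ has the sign of $s-\tau$ throughout the ball $|x|\le r$. So $H^c$ misses this ball if $s<\tau$, and $H$ misses it if $s>\tau$. The norm of the difference is then at most $\Delta_n(r)$.

Substituting these two bounds in (A.6),
$$\sup_{0\le\lambda\le1}|g_n(\theta_{\lambda h})|\le\Delta_n(r)+\Delta_n(0)\big\{\mu(B_n)+|\mu((0,\tau))-G(\tau)|\big\}+o_p(1).$$
The term in braces is $o_p(1)$, since $m\to\infty$. Letting $n\to\infty$ and then $r\to\infty$, and using (A.5), gives $R_{nk}(h)=o_p(1)$. ∎

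### A.3 Proofs of the results

**Proof of Theorem 1.** Write $b_k=b_{\tau_k}^*+v_k/\sqrt n$, $\beta=\beta^*+t/\sqrt n$ and $u=(v_1,\dots,v_K,t)$. Up to an additive constant, $\mathcal S_{n\omega}$ equals $A_n(u)+R_n(u)$, where
$$A_n(u)=\sum_k\omega_kA_{nk}(v_k,t),\qquad R_n(u)=\sum_k\omega_kR_{nk}(v_k,t).$$
By C3 and Lemmas 2 and 3, these functions satisfy the hypotheses of Lemma 1. Since $E(x)=0$, the matrix $J$ is block diagonal: $J=\operatorname{diag}(\omega_1f_1,\dots,\omega_Kf_K,\mathbb D_1)$. The last block of the conclusion reads
$$\sqrt n(\hat\beta^{\rm PCQR}-\beta^*)=-\mathbb D_1^{-1}n^{-1/2}\sum_ix_i\Big(w_i\sum_k\omega_k\psi_{ik}+\kappa a_i\Big)+o_p(1). \tag{A.7}$$
We have not yet used C4. Under C4 the term $\kappa a_i$ vanishes, and the summands are independent and identically distributed with mean zero. Their covariance is $\mathbb V_1$, because $\varepsilon$ is independent of $(x,\delta)$, $E(w_i^2x_ix_i^T)=D$ and $E(\psi_{ik}\psi_{il})=\mathscr W(\tau_k,\tau_l)$. The central limit theorem finishes the proof. ∎

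**Proof of Corollary 1.** Apply (A.7) to each single level $\tau_k$, multiply by $\varpi_k$ and add. The terms in $a_i$ cancel by hypothesis, leaving
$$-E(xx^T)^{-1}n^{-1/2}\sum_iw_ix_i\sum_k\varpi_k\psi_{ik}/f_k+o_p(1).$$
The central limit theorem gives the stated limit. ∎

**Proof of Proposition 1.** (a) Fix the other parameters and let $b_k\to-\infty$. Eventually all residuals at level $\tau_k$ are positive. Since $\hat w_i+a_i=1$, the criterion then equals $-n\omega_k\tau_kb_k$ plus a constant, and this tends to $-\infty$.

(b) Centring $x$ shifts $\varepsilon$ by a constant and reparametrizes the intercepts. It leaves $f_k$, $\hat w_i$, $\tilde Y_{i\nu}$ and $\hat\beta^{\rm PCQR}$ unchanged. Apply Theorem 1 to the centred model.

(c) By (A.4), $w_i-\hat w_i=w_i(1-p_i)z_i^T(\hat\gamma-\gamma^*)\{1+o_p(1)\}$ uniformly in $i$. Also $1-w_i=-(\delta_i-p_i)/p_i$. The law of large numbers and (A.3) give
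$$n^{-1/2}\sum_ia_ix_i=-n^{-1/2}\sum_i(\delta_i-p_i)\phi(x_i)+o_p(1).$$
The summands on the right have mean zero and covariance $\Gamma$. They are functions of $(x_i,\delta_i)$, so they are uncorrelated with $w_ix_i\psi_{ik}$. Substitute in (A.7) and apply the central limit theorem. ∎

## References

Chen S, Yu CL. Generalized method of moments estimator based on semiparametric quantile regression imputation. 2014; arXiv:1404.3239.

Hjort NL, Pollard D. Asymptotics for minimisers of convex processes. Research report, 1993; arXiv:1107.3806.

Knight K. Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Statist. 1998; 26:755–770.

Pollard D. Empirical processes: theory and applications. Hayward: Institute of Mathematical Statistics; 1990.

Pollard D. Asymptotics for least absolute deviation regression estimators. Econometric Theory. 1991; 7:186–199.

Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. J. Amer. Statist. Assoc. 1994; 89:846–866.

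Takeishi S, Ding J, He X. On prediction-powered inference for quantile regression via convolution smoothing. 2026; arXiv:2606.04128.

Tang ML, Tang N, Zhao P, Zhu H. Efficient robust estimation for linear models with missing response at random. Scand. J. Statist. 2018; 45:366–381.

van der Vaart AW. Asymptotic statistics. Cambridge: Cambridge University Press; 1998.

Wang H, Feng X. Multiple imputation for M-regression with censored covariates. J. Amer. Statist. Assoc. 2012; 107:194–204.

Wei Y, Ma Y, Carroll RJ. Multiple imputation in quantile regression. Biometrika. 2012; 99:423–438.

Zou H, Yuan M. Composite quantile regression and the oracle model selection theory. Ann. Statist. 2008; 36:1108–1126.
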